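\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Prot}{\mathcal{P}}
\newcommand{\Ech}{\mathcal{E}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{On the efficient learnability of quantum examples\\ under one-pass local privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the power of quantum examples survives when each example belongs to a different user and the learner is not trusted. The $m$ users act once each, exchange quantum registers with the learner, and require $(\epsilon,\delta)$-local differential privacy with $\epsilon\le1$. First, we prove that every polynomial-time learner from quantum examples under a known, efficiently preparable distribution can be made private in polynomial time with $\delta=m^{-2+\eta}$, for any fixed $\eta>0$. This holds even if the examples are depolarized at a known constant rate. With classical examples, such a small $\delta$ allows only statistical query learning. Second, we prove that the exponent $2$ is optimal if quantum-secure one-way functions exist: some class that is efficiently learnable under the uniform distribution has no efficient one-pass protocol with $\delta\le(200m)^{-2}$. The barrier is purely computational, since polynomially many users learn the same class with $\delta=0$ in unlimited time. Third, we show that some knowledge of the distribution is necessary. Distribution-free one-pass learning from quantum examples with $\delta=o(1/m)$ reduces, in query complexity, to classical statistical queries.
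\end{abstract}

\section{Introduction}
A quantum example places all labelled inputs of a concept in superposition \cite{BJ}. Such examples yield polynomial-time learners for classes, including DNF formulas under the uniform distribution, for which no efficient learner from classical examples is known. They are therefore a natural input for a quantum neural network (QNN) that is meant to outperform classical methods.

Du, Hsieh, Liu, You and Tao \cite{Du} proposed to study the learnability of QNNs through differential privacy (DP). They argue that gate noise makes a QNN private. They then invoke the polynomial equivalence of private and non-private sample complexity for finite classes \cite{KLNRS} to conclude that no learnable class is lost. They also show that a sufficiently weakly depolarized QNN can answer quantum statistical queries ($\QSQ$) \cite{AGY}. The hope behind this programme is that a quantum learner can be private and still keep all of its speedups.

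There are two \textbf{obstacles}. First, the privacy parameter obtained in \cite{Du} grows exponentially with the numbers of measurements and parameters, and the equivalence of \cite{KLNRS} ignores running time. Second, privacy that holds whatever the learner does next is \emph{local} privacy, which is classically very costly. It confines the learner to statistical queries ($\SQ$), so that even parities need exponentially many examples \cite{KLNRS,BNS,BFJKMR}. Likewise, purely private measurements of quantum examples are equivalent to $\QSQ$ \cite{AK}, which misses efficiently learnable classes \cite{AHS}. This leaves the question: \emph{can every efficient learner from quantum examples be made locally private and remain efficient?}

\textbf{Problem setup.} There are $m$ users and an untrusted server. Each user holds one example. The server visits the users once each and in order. It hands the current user a quantum register and receives one back. What it receives must be $(\epsilon,\delta)$-DP in that user's state, whatever register it sent and whatever entanglement it kept. We call this a \emph{one-pass private protocol} (Definition~\ref{def:protocol}). As usual, privacy is required for all inputs, and accuracy for identically distributed inputs.

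The size of $\delta$ relative to $m$ is essential. A user who surrenders the example with probability $\delta$ is $(0,\delta)$-private, so the server can always collect about $m\delta$ examples in the clear. The meaningful regime is $\delta=o(1/m)$, where this strategy collects nothing.

\textbf{Contributions.} Our first result answers the question positively, well inside that regime. We call a distribution $\D$ \emph{preparable} if the server can prepare $\sum_x\sqrt{\D(x)}\ket{x}$. We write $\psi_c$ for the quantum example of a concept $c$ on $N$ bits, and $\mathcal N_p$ for depolarization at rate $p$.

\begin{thm}\label{thm:compiler}
Let $\D$ be preparable, and let $\mathcal A$ be any quantum algorithm that uses $k$ copies of $\psi_c$. Let $\epsilon,\beta\in(0,1]$, let $p\in[0,1)$ be known, and let $m\ge 8k^2/(\beta(1-p)^2)$ be a multiple of $k$. There is a one-pass protocol with $m$ users that is $(\epsilon,\delta)$-private with
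\[
\delta=\frac{20\,k^2}{\epsilon(1-p)^2\,m^2}~.
\]
If every user holds $\mathcal N_p(\psi_c)$, its output is within total variation distance $\beta$ of the output of $\mathcal A$. Each user applies $O(N)$ gates. The server performs $k$ state preparations, $O(k)$ single-qubit gates, and one run of $\mathcal A$.
\end{thm}

For any fixed $\eta>0$, a polynomial $m$ thus gives $\delta\le m^{-2+\eta}$. The algorithm $\mathcal A$ is a black box, and may be a QNN together with its optimizer. For example, quadratic forms over $\mathbb F_2$ become privately learnable in polynomial time under the uniform distribution, although they need exponentially many $\QSQ$ queries \cite{AHS}. The privacy here comes from weak coupling. The examples may be noisy, but the gates of the protocol are assumed exact.

One would like to make $\delta$ negligible. Our second result shows that no efficient one-pass method, black-box or not, can pass the exponent $2$ for all classes.

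\begin{thm}\label{thm:hard}
Assume that one-way functions secure against polynomial-size quantum circuits exist. Then there are classes $\C_n$ on $3n+1$ bits, with $|\C_n|\le2^{2n^2}$, such that under the uniform distribution:
\begin{enumerate}
\item $\C_n$ is efficiently learnable from quantum examples;
\item every polynomial-size one-pass protocol with $m$ users that is $(1,\delta)$-private with $\delta\le(200m)^{-2}$ fails, for all large $n$, to learn $\C_n$ to error $1/20$ with probability $9/10$.
\end{enumerate}
\end{thm}

A computational restriction is unavoidable in Theorem~\ref{thm:hard}. Two known tools \cite{Aubrun,COPW} combine to show that the number of users is never the obstacle.

\begin{prop}\label{prop:pure}
For every known $\D$, finite class $\C$ and $\epsilon\in(0,1]$, there is a non-interactive $(\epsilon,0)$-private protocol, of unrestricted running time, with expected error $O\big(\epsilon^{-1}\sqrt{\ln|\C|/m}\big)$.
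\end{prop}

Our third result shows that the whole advantage depends on knowing something about $\D$. It needs no computational assumption.

\begin{thm}\label{thm:free}
Suppose that a one-pass $(1,\delta)$-private protocol with $m$ users learns $\C$ from quantum examples with expected error at most $\alpha$ under every distribution. Then, for every $\eta\in(0,1)$, a classical $\SQ$ algorithm learns $\C$ under every distribution with expected error at most $\alpha+2m\delta+\eta$. Its number of queries and inverse tolerance are polynomial in $m$, $N$ and $1/\eta$. Its running time is unrestricted.
\end{thm}

Table~\ref{tab} collects these results.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
 & $\delta\le(200m)^{-2}$ & $\delta=m^{-a}$, $1<a<2$\\
\midrule
Efficiently preparable $\D$, polynomial time & some efficient classes are lost$^*$ & all efficient classes\\
Known $\D$, unlimited time & all with $\ln|\C|=\mathrm{poly}(N)$ & all with $\ln|\C|=\mathrm{poly}(N)$\\
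Arbitrary unknown $\D$, unlimited time & only $\SQ$ classes & only $\SQ$ classes\\
\bottomrule
\end{tabular}
\caption{What one-pass protocols with polynomially many users and $\epsilon=1$ learn from quantum examples. An efficient class is one that is efficiently learnable from quantum examples without privacy. The starred entry assumes quantum-secure one-way functions.}\label{tab}
\end{table}

\subsection{Related work}
The relevant literature concerns either private learning or the techniques that we use.

On private learning, the closest work is by Angrisani and Kashefi \cite{AK}. They prove that the purely private measurements of Aaronson and Rothblum \cite{AR} are equivalent to $\QSQ$, and obtain locally private learners for parities, juntas and DNF. The learning applications in \cite{Shi} also simulate $\QSQ$ algorithms. Private channels with quantum outputs are studied in \cite{NBL,BNL}. Alabi and Khabiboulline \cite{AlK} obtain a quantum advantage for two-party DP on classical inputs, in a model that restricts what the parties retain. Our server is unrestricted. For a trusted curator, Bun and Zhandry \cite{BZ} separate efficient private learning from efficient learning by means of order-revealing encryption. None of these works gives a general efficient transformation of quantum learners, or a computational threshold in $\delta$.

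On techniques, partial swaps implement the density matrix exponentiation of Lloyd, Mohseni and Rebentrost \cite{LMR}. Kimmel et al.\ \cite{KLLOY} analysed it and used it for search from samples. What Theorem~\ref{thm:compiler} adds is that a partial swap is locally private with $\delta$ quadratic in its angle, and that this suffices to rebuild quantum examples. Our hard instances are inspired by random phase states \cite{JLS,BS} and random subset states \cite{GB,JMW}. A swap test distinguishes copies of such a state from independent draws. Our main technical step is to show that one-pass private protocols with small $\delta$ cannot. Its proof borrows a smoothing argument in the style of \cite{DR} and a one-more-query argument in the style of \cite{BoZ}. The $\SQ$ simulation follows the multiplicative weights method of Feldman \cite{Feldman}.

\section{Preliminary}
A concept is a map $c:\{0,1\}^N\to\{0,1\}$, and $\err(h)=\Pr_{x\sim\D}[h(x)\ne c(x)]$. A class is \emph{efficiently learnable} if error $\alpha$ is reached with probability $1-\beta$ in time $\mathrm{poly}(N,1/\alpha,1/\beta)$. Hypotheses are classical, and efficient learners output them as circuits. An $\SQ$ algorithm \cite{Kearns} submits functions $q$ with values in $[-1,1]$ and receives $\E_{x\sim\D}\,q(x,c(x))$ up to an additive tolerance. A $\QSQ$ algorithm instead receives approximate expectations of observables of norm at most one in the quantum example.

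\textbf{Quantum computing.} All spaces are finite-dimensional. For a unit vector $\ket\psi$ we write $\psi=\proj\psi$. In dimension $d$, depolarization is $\mathcal N_p(\rho)=(1-p)\rho+p\I/d$.

\begin{definition}[Quantum example]
The quantum example of $c$ under $\D$ is $\ket{\psi_c}=\sum_x\sqrt{\D(x)}\ket{x}\ket{c(x)}$.
\end{definition}

\textbf{Differential privacy.} Privacy must hold against a server that deviates from the protocol and colludes with all other users.

\begin{definition}[One-pass private protocol]\label{def:protocol}
The server starts with a workspace that is independent of the data. For $j=1,\dots,m$, user $j$ applies a channel $\Lambda_j$ to their own state and a part of the workspace, and returns the output. The server may apply any channel between users and at the end. The protocol is $(\epsilon,\delta)$-private if
\[
\Tr[T(\Lambda_j\otimes\mathrm{id})(\rho\otimes\sigma)]\le e^\epsilon\Tr[T(\Lambda_j\otimes\mathrm{id})(\rho'\otimes\sigma)]+\delta
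\]
for every $j$, all user states $\rho,\rho'$, every state $\sigma$ of the workspace and an arbitrary reference system, and every $0\preceq T\preceq\I$. It has polynomial size if the users and the server together form a polynomial-size circuit.
\end{definition}

Adaptive choices of $\Lambda_j$ are covered, because the workspace can carry instructions. We write $\Prot(\rho)$ for the output of a protocol $\Prot$ when all users hold $\rho$.

\section{Privacy and utility bounds of weakly coupled examples}
The protocol of Theorem~\ref{thm:compiler} is an input layer that can be placed in front of any learner. The server prepares a \emph{probe} of the same size as an example. Each user applies $U_\theta=e^{-i\theta\,\SWAP}$ to the probe and their own state, and returns the probe. The next two lemmas give the cost and the effect of this step.

\begin{lem}\label{lem:priv}
For $\theta>0$ and every $\epsilon\in(0,1]$, this step is $(\epsilon,8\theta^2/\epsilon)$-private.
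\end{lem}

\begin{lem}[\cite{LMR,KLLOY}]\label{lem:dme}
Let $0<\theta\le1$. After visiting $\ell$ users who hold $\rho$, a probe that started in $\sigma$ is within $6\ell\theta^2$ of $e^{-i\ell\theta\rho}\sigma e^{i\ell\theta\rho}$ in trace norm.
\end{lem}

The angles add up along the line of users, whereas each user pays only the square of one angle. A rotation about an unknown state would be of little use without a starting point close to that state. Quantum examples provide one:
\begin{equation}\label{eq:split}
\ket{\psi_c}=\frac{\ket u+\ket{\phi_c}}{\sqrt2},\qquad
\ket u=\sum_x\sqrt{\D(x)}\ket x\ket+,\qquad
\ket{\phi_c}=\sum_x(-1)^{c(x)}\sqrt{\D(x)}\ket x\ket-.
\end{equation}
The state $\ket u$ does not depend on $c$. A rotation by $\pi/2$ about $\psi_c$, followed by one gate on the label qubit, turns $\ket u$ into a fresh example. Appendix~\ref{app:compiler} gives the proof, together with the following two extensions.

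\begin{remark}\label{rem:overlap}
It suffices to know a preparable $\D_0$ and a number $b>0$ with $\sum_x\sqrt{\D(x)\D_0(x)}\ge b$. The bounds of Theorem~\ref{thm:compiler} on $m$ and $\delta$ then hold with $k$ replaced by $O(kb^{-1}\log(2k/\beta))$. This covers every unknown $\D\le b^{-2}\D_0$.
\end{remark}

\begin{remark}\label{rem:labels}
The users may hold different data. Let $\D$ be uniform, and let each user hold the example of a personal labelling, in which each value of $c$ is flipped independently with known probability $(1-\gamma)/2<1/2$. The bounds on $m$ and $\delta$ then hold, up to constants, with $\gamma$ in place of $1-p$.
\end{remark}

\section{The limits of private learning from quantum examples}\label{sec:limits}
Theorem~\ref{thm:compiler} exploits the fact that amplitudes received from different users interfere. Both lower bounds show that this interference can be removed, using random states of the following kind.

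\begin{definition}[Block state]
A block state is a random real unit vector $\ket\psi=\ket v+\sum_i\ket{a_i}$. The vector $\ket v$ is fixed. The $\ket{a_i}$ are independent and lie in fixed subspaces, called blocks, that are orthogonal to each other and to $\ket v$. The weights $w_i=\|a_i\|^2$ are not random. The state has grain $w$ if all $w_i\le w$, and its mass is $W=\sum_iw_i$. It is \emph{diffuse} if, in addition, $v=0$ and $\ket{a_i}=\sqrt{w_i}\ket{z_i}$, where $\ket{z_i}$ is a random computational basis vector that takes each value with probability at most $w$.
\end{definition}

The central lemma compares two experiments. In the first, all users hold the same draw of $\psi$. In the second, they hold independent draws. One spare copy is kept for testing.

\begin{lem}\label{lem:key}
Let $\Prot$ be a one-pass $(1,\delta)$-private protocol with $m$ users. Let $\psi$ be a block state of grain $w$ and mass $W$, let $\rho=\E\psi$, and put
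$\Delta=\big\|\E[\psi\otimes\Prot(\psi)]-\rho\otimes\Prot(\rho)\big\|_1$. Then
\begin{enumerate}
\item[(a)] $\Delta\le24\,m\sqrt{W\delta}+19\,m^2w^{1/4}$;
\item[(b)] $\Delta\le2m\delta+34\,m^3\sqrt w$ if $\psi$ is diffuse.
\end{enumerate}
\end{lem}

Neither bound depends on the size of the server's quantum memory. The two parts account for the two thresholds, $\delta\approx m^{-2}$ and $\delta\approx m^{-1}$. The proof is in Appendix~\ref{app:key}.

We now define the class in Theorem~\ref{thm:hard}. Let $F_\kappa:\{0,1\}^{2n}\to\{0,1\}$ be a pseudorandom function with an $n$-bit key $\kappa$. An input is a triple $(r,x,b)\in\{0,1\}^n\times\{0,1\}^{2n}\times\{0,1\}$. Its \emph{level} is the position of the first $1$ in $r$, so level $i$ has probability $2^{-i}$. A concept is specified by $\kappa_1,\kappa_1',\dots,\kappa_n,\kappa_n'\in\{0,1\}^n$. With $\kappa_0=0^n$ and $s_i=(\kappa_{i-1},\kappa_i')$, it is
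\begin{equation}\label{eq:class}
c(r,x,b)=F_{\kappa_i}(x)\oplus b\,\langle s_i,x\rangle\quad\text{on level }i,\qquad c(0^n,x,b)=0 .
\end{equation}
Each level stores the key of the previous level inside a parity. A non-private learner recovers the keys by Gaussian elimination. For a private protocol, Lemma~\ref{lem:key}(a) turns the parity on a pseudorandom level into classical data, which local privacy hides. This makes the previous level pseudorandom in turn. Appendix~\ref{app:hard} carries out this induction.

For Theorem~\ref{thm:free}, we replace $\D$ by a random sparse sample of itself. A distribution-free learner must succeed on that sample, and its quantum example is a diffuse block state. Lemma~\ref{lem:key}(b) then shows that the learner also succeeds on classical examples, to which the next lemma applies.

\begin{lem}\label{lem:sq}
Let $\Prot$ be a one-pass $(1,\delta)$-private protocol with $m$ users, and let $\eta\in(0,1)$. Let $\nu$ be an unknown distribution on $\{0,1\}^{N+1}$, viewed as a diagonal state. An $\SQ$ algorithm can sample $\Prot(\nu)$ to total variation distance $m\delta+2\eta$, with $\mathrm{poly}(m,N,1/\eta)$ queries and inverse tolerance.
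\end{lem}

Theorem~\ref{thm:free} has two immediate consequences. By the $\SQ$ lower bound of \cite{BFJKMR}, learning parities under every distribution to expected error $1/10$ needs $2^{\Omega(N)}$ users whenever $m\delta\le1/20$. Also, since purely private measurements simulate $\QSQ$ \cite[Theorem 4.1]{AK}, distribution-free $\QSQ$ and $\SQ$ learning have polynomially related query complexity. Hence the superpolynomial query advantage that \cite{Du} transfers to QNNs has no distribution-free counterpart.

\section{Conclusion}
Under an efficiently preparable distribution, one-pass local privacy with $\delta=m^{-2+\eta}$ costs an efficient learner from quantum examples only a polynomial overhead. Assuming quantum-secure one-way functions, the exponent cannot be improved. Without knowledge of the distribution, only statistical query learning remains when $\delta=o(1/m)$.

Several questions remain. Our lower bounds do not cover protocols that revisit users. Theorems~\ref{thm:compiler} and~\ref{thm:hard} agree in their dependence on $m$, but differ by a factor of order $k^2$ in $\delta$. We also do not know whether a natural class, such as quadratic forms, exhibits the computational threshold.

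\newpage
\appendix

Appendix~\ref{app:notation} fixes notation. Appendix~\ref{app:compiler} proves Theorem~\ref{thm:compiler}, and Appendix~\ref{app:key} proves Lemma~\ref{lem:key}. Theorem~\ref{thm:hard}, Proposition~\ref{prop:pure} and Theorem~\ref{thm:free} are proved in Appendices~\ref{app:hard}, \ref{app:pure} and~\ref{app:free}.

\section{Notation and standard facts}\label{app:notation}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. A contraction has operator norm at most one. Channels do not increase the trace norm of a Hermitian operator. The probabilities of an event in two states differ by at most half the trace norm of their difference. We assume $\delta\le1$ throughout, and we use two standard facts.

\begin{fact}[Douglas factorization]\label{fact:douglas}
If $AA^\dagger\preceq BB^\dagger$, then $A=BC$ for a contraction $C$.
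\end{fact}

\begin{fact}[Efron--Stein]\label{fact:es}
Let $f$ be a Hilbert-space-valued function of independent variables, and let $f^{(i)}$ be its value after the $i$-th variable is resampled. Then $\E\|f-\E f\|^2\le\frac12\sum_i\E\|f-f^{(i)}\|^2$.
\end{fact}

\section{Proof of Theorem~\ref{thm:compiler}}\label{app:compiler}
\begin{proof}[Proof of Theorem~\ref{thm:compiler}]
Divide the users into $k$ groups of size $\ell=m/k$, and set $\theta=\pi/(2\ell(1-p))$. The condition on $m$ gives $\theta\le1$. For each group, the server prepares the probe $\ket u$ of Eqn.~(\ref{eq:split}) and sends it through the group. By Lemma~\ref{lem:priv}, the protocol is private with
\[
\frac{8\theta^2}\epsilon=\frac{2\pi^2k^2}{\epsilon(1-p)^2m^2}\le\delta .
\]

For $\rho=\mathcal N_p(\psi_c)$, the unitary $e^{-i\ell\theta\rho}$ equals $e^{-i\pi\psi_c/2}=\I-(1+i)\psi_c$ up to a phase. Since $\braket{\psi_c|u}=1/\sqrt2$,
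\[
(\I-(1+i)\psi_c)\ket u=\ket u-\frac{1+i}2(\ket u+\ket{\phi_c})=\frac{1-i}2(\ket u-i\ket{\phi_c}).
\]
The server applies $\proj++i\proj-$ to the label qubit, which maps this vector to $e^{-i\pi/4}\ket{\psi_c}$. By Lemma~\ref{lem:dme}, the trace distance between the $k$ probes and $\psi_c^{\otimes k}$ is at most
\[
3k\ell\theta^2=\frac{3\pi^2k^2}{4m(1-p)^2}\le\beta .
\]
The server finishes by running $\mathcal A$ on the probes. To apply $U_\theta$ with $O(N)$ gates, a user computes the eigenvalue of $\SWAP$ into an ancilla by a coherent swap test, applies a phase to the ancilla, and uncomputes.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:priv} and~\ref{lem:dme}}
\begin{proof}[Proof of Lemma~\ref{lem:priv}]
Fix $\sigma$ and $T$, and let $q$ and $q'$ be the probabilities of $T$ for the user states $\rho$ and $\rho'$. With purifications $\ket\rho$ and $\ket\sigma$, we have $\sqrt q=\|T^{1/2}U_\theta\ket\rho\ket\sigma\|$. Since $\|U_\theta-\I\|_\infty\le\theta$, this is within $\theta$ of $\sqrt{\Tr(T\sigma)}$. The same holds for $\sqrt{q'}$. Hence
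\[
q\le q'+4\theta\sqrt{q'}+4\theta^2\le e^\epsilon q'+\frac{4\theta^2}{e^\epsilon-1}+4\theta^2=e^\epsilon q'+\frac{4\theta^2}{1-e^{-\epsilon}},
\]
where the second step is the inequality of arithmetic and geometric means. Finally, $1-e^{-\epsilon}\ge\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dme}]
Since $U_\theta=\cos\theta\,\I-i\sin\theta\,\SWAP$, one user maps $\sigma$ to
\[
\cos^2\theta\,\sigma-i\sin\theta\cos\theta\,[\rho,\sigma]+\sin^2\theta\,\rho .
\]
In trace norm, this is within $2\theta^2+\frac43\theta^3\le4\theta^2$ of $\sigma-i\theta[\rho,\sigma]$. By Taylor's theorem, the latter is within $2\theta^2$ of $e^{-i\theta\rho}\sigma e^{i\theta\rho}$. The errors of the $\ell$ steps add.
\end{proof}

\subsection{Proofs of Remarks~\ref{rem:overlap} and~\ref{rem:labels}}
For Remark~\ref{rem:overlap}, let $\ket{u_0}=\sum_x\sqrt{\D_0(x)}\ket x\ket+$, so that $\braket{u_0|\psi_c}\ge b/\sqrt2$. Fixed-point amplitude amplification \cite{YLC} maps $\ket{u_0}$ to within trace distance $\beta/(2k)$ of $\psi_c$. It uses $O(b^{-1}\log(2k/\beta))$ gates of the forms $e^{-isu_0}$ and $e^{-is\psi_c}$, with angles $s\in[0,2\pi]$ that depend only on $b$, $k$ and $\beta$. The server implements the first kind from its preparation circuit. Each gate of the second kind uses one group of users, through Lemma~\ref{lem:dme}.

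For Remark~\ref{rem:labels}, averaging over the flips shows that each user holds
\[
\rho=\tfrac12\proj u+\tfrac\gamma2\big(\ket u\!\bra{\phi_c}+\ket{\phi_c}\!\bra u\big)+\tfrac{\gamma^2}2\proj{\phi_c}+\tfrac{1-\gamma^2}{2^{N+1}}\,\I\otimes\proj- .
\]
Let $H=\I\otimes\big(\frac12\proj++(\frac{\gamma^2}2+\frac{1-\gamma^2}{2^{N+1}})\proj-\big)$, which is known. The server applies $e^{i\theta H}$ after each user, so each step is $e^{-i\theta(\rho-H)}$ up to $O(\theta^2)$. On the span of $\ket u$ and $\ket{\phi_c}$, the operator $\rho-H$ equals $\frac\gamma2(\ket u\!\bra{\phi_c}+\ket{\phi_c}\!\bra u)$. Taking $\ell\theta=\pi/(2\gamma)$ produces $(\ket u-i\ket{\phi_c})/\sqrt2$, and the proof ends as before.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
The proof uses two lemmas, which are proved in the subsections below. The first describes the output of a private step.

\begin{lem}\label{lem:factor}
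Let $\tau$ and $\tau'$ be states with $\Tr(T\tau')\le e\Tr(T\tau)+\delta$ for all $0\preceq T\preceq\I$. Then
\begin{enumerate}
\item[(a)] $\|\tau'-\tau^{1/2}A\tau^{1/2}\|_1\le3\sqrt\delta$ for some $A$ with $\|A\|_\infty\le e$;
\item[(b)] $\|\tau'-\tau^{1/2}X-X^\dagger\tau^{1/2}\|_1\le\delta$ for some $X$ with $\|X\|_2\le2$.
\end{enumerate}
\end{lem}

The second says that a test assisted by a few copies of a block state hardly depends on that state, in the norms dual to these two descriptions.

\begin{lem}\label{lem:var}
Let $\psi$ be a block state of grain $w$, and let $t\ge1$. Let $T$ be a Hermitian contraction on $t$ copies of its space and a further space $\mathcal K$. Define operators on $\mathcal K$ by $T_\psi=\bra\psi^{\otimes t}T\ket\psi^{\otimes t}$ and $Z=T_\psi-\E T_\psi$. For every fixed state $\tau$ on $\mathcal K$,
\begin{enumerate}
\item[(a)] $\E\|\tau^{1/4}Z\tau^{1/4}\|_2^2\le12\,t^{3/2}\sqrt w$;
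\item[(b)] $\E\|Z\tau^{1/2}\|_2^2\le72\,t^4w$ if $\psi$ is diffuse.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
In hybrid $j$, users $1,\dots,j$ hold $\rho$, while the other users and the spare register hold the same draw of $\psi$. Hybrids $0$ and $m$ are the two experiments in the lemma.

Compare hybrids $j-1$ and $j$. In both, the workspace $\sigma$ before user $j$ is independent of $\psi$. Put $\Ech(\cdot)=(\Lambda_j\otimes\mathrm{id})(\cdot\otimes\sigma)$ and $\tau=\Ech(\rho)$. The rest of the experiment is a fixed channel on the workspace and $t=m-j+1$ copies of $\psi$. The two hybrids therefore differ in trace norm by at most
\[
\Delta_j=\big\|\E[\psi^{\otimes t}\otimes(\Ech(\psi)-\tau)]\big\|_1=\E\Tr[T_\psi(\Ech(\psi)-\tau)]
\]
for a suitable Hermitian contraction $T$. Since $\E\,\Ech(\psi)=\tau$ and $\E Z=0$,
\begin{equation}\label{eq:hybrid}
\Delta_j=\E\Tr[Z\,\Ech(\psi-\rho)]=\E\Tr[Z\,\Ech(\psi)].
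\end{equation}
We have $\|Z\|_\infty\le2$. By privacy, Lemma~\ref{lem:factor} applies to $\tau'=\Ech(\omega)$ for every state $\omega$.

(a) Any two values of $\ket\psi$ are at Euclidean distance at most $2\sqrt W$. So $\psi-\rho=\lambda(\omega_+-\omega_-)$ for states $\omega_\pm$ and a number $0\le\lambda\le\min(1,2\sqrt W)$, all depending on $\psi$. H\"older's inequality gives $\|\tau^{1/4}A\tau^{1/4}\|_2\le\|A\|_\infty$. Hence Lemma~\ref{lem:factor}(a) yields
\[
|\Tr[Z\,\Ech(\omega_\pm)]|\le6\sqrt\delta+e\,\|\tau^{1/4}Z\tau^{1/4}\|_2 .
\]
The first form in Eqn.~(\ref{eq:hybrid}) and Lemma~\ref{lem:var}(a) give
\[
\Delta_j\le24\sqrt{W\delta}+2e\sqrt{12}\,t^{3/4}w^{1/4}\le24\sqrt{W\delta}+19\,m\,w^{1/4}.
\]

(b) Lemma~\ref{lem:factor}(b) gives $|\Tr[Z\,\Ech(\psi)]|\le2\delta+4\|Z\tau^{1/2}\|_2$. The second form in Eqn.~(\ref{eq:hybrid}) and Lemma~\ref{lem:var}(b) give $\Delta_j\le2\delta+34\,m^2\sqrt w$.

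Summing over $j$ proves both parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:factor}}
\begin{proof}
Let $M$ be the positive part of $\tau'-e\tau$. Taking $T$ to be its support projector shows that $\Tr M\le\delta$. We have $\tau'\preceq e\tau+M=BB^\dagger$ for the block row $B=(\sqrt e\,\tau^{1/2},\,M^{1/2})$. Fact~\ref{fact:douglas} gives
\[
\tau'^{1/2}=P+Q,\qquad P=\tau^{1/2}K,\qquad\|K\|_\infty\le\sqrt e,\qquad\|Q\|_2\le\sqrt\delta .
\]
For (a), take $A=KK^\dagger$. Then $\tau^{1/2}A\tau^{1/2}=(\tau'^{1/2}-Q)(\tau'^{1/2}-Q)^\dagger$, which is within $2\sqrt\delta+\delta$ of $\tau'$.

For (b), take $X=K(P/2+Q)^\dagger$. Expanding $(P+Q)(P+Q)^\dagger$ gives $\tau'=\tau^{1/2}X+X^\dagger\tau^{1/2}+QQ^\dagger$. Since $P/2+Q=(\tau'^{1/2}+Q)/2$ has Hilbert--Schmidt norm at most one, $\|X\|_2\le\sqrt e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}
Part (b) needs the following no-cloning estimate.

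\begin{lem}\label{lem:clone}
Let $\ket\varphi$ be the sum of the vectors $\ket{a_k}$ over a fixed set of blocks of a diffuse state of grain $w$. Let $V$ be a fixed contraction from $t-1$ registers to $t$ registers and $\mathcal K$. Then
$\big(\E\|\bra\varphi^{\otimes t}V\ket\varphi^{\otimes(t-1)}\|^2\big)^{1/2}\le2t\sqrt w$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\ket{\psi^{(i)}}$ be obtained by replacing $a_i$ with an independent copy $a_i'$. Put
\[
\ket\Psi=\ket\psi^{\otimes t},\qquad\ket{\Psi_i}=\ket{\psi^{(i)}}^{\otimes t},\qquad\ket{g_i}=\ket\Psi-\ket{\Psi_i},\qquad Y_i=\bra{g_i}T\ket\Psi .
\]
Then $T_\psi-T_{\psi^{(i)}}=Y_i+\bra{\Psi_i}T\ket{g_i}$. Exchanging $a_i$ and $a_i'$ shows that the last term has the same distribution as $-Y_i^\dagger$. For every linear map $L$ on operators, Fact~\ref{fact:es} therefore gives
\begin{equation}\label{eq:es}
\E\|L(Z)\|_2^2\le\sum_i\E\big(\|L(Y_i)\|_2^2+\|L(Y_i^\dagger)\|_2^2\big).
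\end{equation}

We next show that the $g_i$ are nearly orthogonal. Let $\gamma_i=w_i-\braket{a_i|a_i'}\in[0,2w_i]$. Then $\braket{\psi|\psi^{(i)}}=1-\gamma_i$, and $\braket{\psi^{(i)}|\psi^{(k)}}=1-\gamma_i-\gamma_k$ for $i\ne k$. The first two derivatives of $x^t$ on $[-1,1]$ are bounded by $t$ and $t^2$, so
\begin{align*}
\|g_i\|^2&=2-2(1-\gamma_i)^t\le2t\gamma_i,\\
|\braket{g_i|g_k}|&=|1-(1-\gamma_i)^t-(1-\gamma_k)^t+(1-\gamma_i-\gamma_k)^t|\le t^2\gamma_i\gamma_k .
\end{align*}
As $\sum_k\gamma_k\le2$, the absolute row sums of the Gram matrix are at most $4tw+4t^2w$. Thus $\|\sum_i\proj{g_i}\|_\infty\le8t^2w$. For every unit vector $\ket\xi\in\mathcal K$, it follows that $\sum_i\|Y_i\xi\|^2\le8t^2w\,\|T\ket\Psi\ket\xi\|^2\le8t^2w$. Averaging over the eigenvectors of $\tau$, we obtain
\begin{equation}\label{eq:bessel}
\sum_i\|Y_i\tau^{1/2}\|_2^2\le8t^2w,\qquad\qquad\sum_i\|Y_i^\dagger\tau^{1/2}\|_2^2\le\sum_i\|g_i\|^2\le4t .
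\end{equation}

(a) Take $L(Y)=\tau^{1/4}Y\tau^{1/4}$. Then
\[
\|L(Y^\dagger)\|_2^2=\|L(Y)\|_2^2=\Tr[Y^\dagger\tau^{1/2}Y\tau^{1/2}]\le\|Y^\dagger\tau^{1/2}\|_2\,\|Y\tau^{1/2}\|_2 .
\]
Eqns.~(\ref{eq:es}) and (\ref{eq:bessel}) and the Cauchy--Schwarz inequality give the bound $2\sqrt{8t^2w\cdot4t}\le12\,t^{3/2}\sqrt w$.

(b) Take $L(Y)=Y\tau^{1/2}$. We improve the second estimate in Eqn.~(\ref{eq:bessel}) in expectation. Fix $i$ and a unit vector $\xi$, and let $\ket\varphi=\ket\psi-\ket{a_i}$. Expand
\[
\ket{g_i}=(\ket\varphi+\ket{a_i})^{\otimes t}-(\ket\varphi+\ket{a_i'})^{\otimes t}.
\]
The terms $\ket\varphi^{\otimes t}$ cancel. In each power, the terms with at least two factors from block $i$ sum to a vector of squared norm at most $\binom t2w_i^2$. Together they contribute at most $2t\sqrt{w_iw}$ to $\|Y_i^\dagger\xi\|$.

There remain $2t$ terms with exactly one factor from block $i$. Condition on $a_i$ and $a_i'$. Each such term contributes $\pm\sqrt{w_i}\,\bra\Psi V\ket\varphi^{\otimes(t-1)}$ to $Y_i^\dagger\ket\xi$. Here $V$ inserts the normalized factor, appends $\ket\xi$ and applies $T$, so it is a contraction independent of $\varphi$. Replacing $\bra\Psi$ by $\bra\varphi^{\otimes t}$ changes this contribution by at most $\sqrt{w_i}\sqrt{tw}$. By Lemma~\ref{lem:clone}, each contribution has root mean square at most $3t\sqrt{w_iw}$. Hence
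\[
\big(\E\|Y_i^\dagger\xi\|^2\big)^{1/2}\le(6t^2+2t)\sqrt{w_iw}\le8t^2\sqrt{w_iw}.
\]
Squaring, summing over $i$ and averaging over the eigenvectors of $\tau$ gives $\sum_i\E\|Y_i^\dagger\tau^{1/2}\|_2^2\le64t^4w$. Eqn.~(\ref{eq:es}) and the first estimate in Eqn.~(\ref{eq:bessel}) complete the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clone}}
\begin{proof}
The part of $\ket\varphi^{\otimes t}$ in which some block occurs twice has squared norm at most $\binom t2w$. It contributes at most $t\sqrt w$. Consider now the basis tuples $y=(y_1,\dots,y_t)$ whose entries lie in distinct blocks. Let $H_y$ be the event that each $y_r$ is the value $z_k$ of its block, and put $f_y=\bra yV\ket\varphi^{\otimes(t-1)}$. The rest of $\ket\varphi^{\otimes t}$ has norm at most one and is supported on the tuples for which $H_y$ holds. By Cauchy--Schwarz, its contribution has squared norm at most $\sum_y\mathbf 1_{H_y}\|f_y\|^2$. We claim that
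\begin{equation}\label{eq:onemore}
\E[\mathbf 1_{H_y}\|f_y\|^2]\le tw\,\E\|f_y\|^2 .
\end{equation}
Since $\sum_y\|f_y\|^2\le1$, the claim bounds the total by $t\sqrt w+\sqrt{tw}\le2t\sqrt w$.

To prove Eqn.~(\ref{eq:onemore}), assume $\Pr[H_y]>0$ and condition on all variables outside the $t$ blocks of $y$. Let $\E_r$ average over the variable in the block of $y_r$, and let $\Pi=\mathrm{id}-\prod_r(\mathrm{id}-\E_r)$. This is an orthogonal projector on $L^2$. The function $f_y$ is a sum of terms that each depend on at most $t-1$ variables, so $\Pi f_y=f_y$. Let $h=\mathbf 1_{H_y}/\sqrt{\Pr[H_y]}$, and let $p_r\le w$ be the probability of the value $y_r$. Since $h$ is a product of unit vectors, $\|\Pi h\|_{L^2}^2=1-\prod_r(1-p_r)\le tw$. The event $H_y$ fixes all $t$ variables, and therefore
\[
\E[\mathbf 1_{H_y}\|f_y\|^2]=\|\E[hf_y]\|^2=\|\E[(\Pi h)f_y]\|^2\le tw\,\E\|f_y\|^2 .\qedhere
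\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use two results from cryptography.

\begin{fact}[\cite{HILL,Zh1}]\label{fact:prf}
Under the assumption of Theorem~\ref{thm:hard}, there is a polynomial-time family $F_\kappa:\{0,1\}^{2n}\to\{0,1\}$, $\kappa\in\{0,1\}^n$, such that polynomial-size quantum circuits with superposition queries distinguish $F_\kappa$, for uniform $\kappa$, from a uniformly random function with only negligible advantage.
\end{fact}

\begin{fact}[\cite{Zh2}]\label{fact:wise}
For an algorithm that makes $q$ quantum queries, a $2q$-wise independent function is perfectly indistinguishable from a uniformly random function.
\end{fact}

Let $\C_n$ be the class in Eqn.~(\ref{eq:class}), with this $F$. Suppose that a concept has the form $R(x)\oplus b\,G(x)$ on level $i$. Let $\ket{L_i}$ be the uniform superposition of the strings $r$ of level $i$, and put
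\[
\ket{e_{x,g}}=\ket{L_i}\ket x\,\frac{\ket0+(-1)^g\ket1}{\sqrt2}\,\ket-,\qquad W_i=2^{-i-1}.
\]
By Eqn.~(\ref{eq:split}), the quantum example of this concept is
\begin{equation}\label{eq:level}
\ket\psi=\ket v+\sqrt{W_i2^{-2n}}\sum_x(-1)^{R(x)}\ket{e_{x,G(x)}},
\end{equation}
where $\ket v$ is orthogonal to all $\ket{e_{x,g}}$ and depends only on the other levels.

\subsection{The non-private learner}
\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 1]
Measure the label and $b$ in the Hadamard basis, and $r$ and $x$ in the computational basis. By Eqn.~(\ref{eq:level}), with probability $W_i$ the label is $\ket-$ and the level is $i$. In that case we obtain a uniform $x$ together with $\langle s_i,x\rangle$.

Let $j=\lceil\log_2(1/\alpha)\rceil$. If $j<n$, then with probability $1-\beta$, Gaussian elimination on $O(2^j(n+\log(1/\beta)))$ examples recovers $s_1,\dots,s_{j+1}$. These contain $\kappa_1,\dots,\kappa_j$, so they determine $c$ on the first $j$ levels. The remaining inputs have probability $2^{-j}\le\alpha$. If $j\ge n$, the domain has size $O(\alpha^{-3})$, and the learner collects the whole truth table from measured examples.
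\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 2]
Suppose that $\Prot$ succeeds for infinitely many $n$. Consider the following test. Run $\Prot$ on examples of a concept $c$ to obtain $h$. Choose a uniform input of level $1$ with $b=0$, and accept if $h$ agrees with $c$ on it.

We apply the test to two sequences of random concepts, indexed by $1\le i\le n$. All keys are uniform, and all $R_j$ and $G_j$ are independent uniformly random Boolean functions.
\begin{itemize}
\item In $\mathsf A_i$, levels $1,\dots,i$ follow Eqn.~(\ref{eq:class}), and each level $j>i$ is labelled by $R_j(x)\oplus b\,G_j(x)$.
\item $\mathsf B_i$ is obtained from $\mathsf A_i$ by replacing $F_{\kappa_i}$ with $R_i$.
\end{itemize}
We write $\Pr[\mathsf A_i]$ and $\Pr[\mathsf B_i]$ for the acceptance probabilities.

\emph{The endpoints.} In $\mathsf A_n$ the concept belongs to $\C_n$. The test inputs form a quarter of the domain, so $\Pr[\mathsf A_n]\ge\frac9{10}\cdot\frac45=0.72$. In $\mathsf B_1$ the correct answer is $R_1(x)$. Flipping this one value gives an example with overlap $1-2^{-2n-1}$ with the original. The $m$ examples therefore move by at most $\sqrt m\,2^{-n}$ in trace distance, and $\Pr[\mathsf B_1]\le\frac12+\sqrt m\,2^{-n}$.

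\emph{From $\mathsf A_i$ to $\mathsf B_i$.} In $\mathsf A_i$ the key $\kappa_i$ occurs only through $F_{\kappa_i}$, since no level contains $s_{i+1}$. A polynomial-size circuit can run the test with $O(m)$ superposition queries to this function. It samples the other keys itself, and it simulates the random functions by Fact~\ref{fact:wise}. By Fact~\ref{fact:prf}, $\max_i|\Pr[\mathsf A_i]-\Pr[\mathsf B_i]|$ is negligible.

\emph{From $\mathsf B_i$ to $\mathsf A_{i-1}$, for $i\ge2$.} These differ only in whether $G(x)$ in Eqn.~(\ref{eq:level}) is $\langle s_i,x\rangle$ or $G_i(x)$. Fix all randomness except $R_i$, $G_i$ and $\kappa_i'$. This fixes $\ket v$ and the test.

For each value of $s=s_i$, the example in $\mathsf B_i$ is a block state of mass $W_i$ and grain $2^{-2n}$, with blocks $\mathrm{span}\{\ket{e_{x,0}},\ket{e_{x,1}}\}$. So is the example in $\mathsf A_{i-1}$. Their respective means are
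\[
\rho_s=\proj v+W_i\,\E_x\,e_{x,\langle s,x\rangle},\qquad\qquad\rho_*=\proj v+W_i\,\E_{x,g}\,e_{x,g},
\]
where $g$ is a uniform bit. By Lemma~\ref{lem:key}(a), giving the users these means instead changes each of the two acceptance probabilities by at most $12m\sqrt{W_i\delta}+\frac{19}2m^22^{-n/2}$.

It remains to compare $\Prot(\rho_s)$ with $\Prot(\rho_*)$. Use hybrids in which an initial segment of the users holds $\rho_*$ and the rest hold $\rho_s$. At the user where two consecutive hybrids differ, the workspace $\sigma$ does not depend on $\kappa_i'$. Neither do $\Ech=(\Lambda_j\otimes\mathrm{id})(\cdot\otimes\sigma)$ and $\tau=\Ech(\rho_*)$. Let $X_{x,g}$ be given by Lemma~\ref{lem:factor}(b) for $\tau'=\Ech(e_{x,g})$. Since $\rho_s-\rho_*=W_i\,\E_{x,g}[(-1)^{g+\langle s,x\rangle}e_{x,g}]$,
\[
\|\Ech(\rho_s-\rho_*)\|_1\le W_i\big(\delta+2\|\widehat X(s)\|_2\big),\qquad\widehat X(s)=\E_{x,g}\big[(-1)^{g+\langle s,x\rangle}X_{x,g}\big].
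\]
Bessel's inequality gives $\sum_s\|\widehat X(s)\|_2^2\le4$. As $s$ is uniform on $2^n$ values, $\E_{\kappa_i'}\|\widehat X(s)\|_2\le2\cdot2^{-n/2}$. Summing over the users gives
\[
\E_{\kappa_i'}\|\Prot(\rho_s)-\Prot(\rho_*)\|_1\le mW_i(\delta+4\cdot2^{-n/2}).
\]
Combining the three comparisons, we obtain
\[
|\Pr[\mathsf B_i]-\Pr[\mathsf A_{i-1}]|\le25\,m\sqrt{W_i\delta}+21\,m^22^{-n/2}.
\]

\emph{Summation.} We have $\sum_{i\ge2}\sqrt{W_i}<1.21$, and $m$ is polynomial in $n$. Adding up the chain $\mathsf A_n,\mathsf B_n,\mathsf A_{n-1},\dots,\mathsf A_1,\mathsf B_1$ gives
\[
0.22\le31\,m\sqrt\delta+o(1)\le0.155+o(1),
\]
which is false for large $n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:pure}}\label{app:pure}
The users apply an approximately randomizing channel \cite{HLSW}. That random channels preserve the geometry of pure states is familiar from quantum identification \cite{HW}. We use the following results.

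\begin{fact}[{\cite[Theorem 1]{Aubrun}}]
There is a constant $C_0$ such that in every dimension $d$ there are $J\le C_0d$ unitaries $U_a$ for which $\Phi(\rho)=\frac1J\sum_aU_a\rho U_a^\dagger$ satisfies $\|\Phi(\rho)-\I/d\|_\infty\le1/(2d)$ for all states $\rho$.
\end{fact}

\begin{fact}[{\cite[Theorem A.2]{COPW}}]\label{fact:select}
Given observables $0\preceq A_1,\dots,A_M\preceq\I$, some measurement on $m$ copies of an unknown state $\omega$ outputs an index $j$ with $\max_i\Tr(A_i\omega)-\E\Tr(A_j\omega)\le\sqrt{\ln M/(2m)}$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Pad the examples with qubits so that $d\ge2C_0$. A user draws a uniform Clifford unitary $V$ and sends its description together with $\mathcal N_{1-\epsilon/2}(\Phi(V\rho V^\dagger))$. The eigenvalues of this state lie between $(1-\epsilon/4)/d$ and $(1+\epsilon/4)/d$, so the message is $(\epsilon,0)$-private.

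The Clifford group is a $2$-design. Hence the twirl of $\Phi^\dagger\Phi$ acts on traceless matrices as multiplication by
\[
\lambda=\frac{J^{-2}\sum_{a,a'}|\Tr U_a^\dagger U_{a'}|^2-1}{d^2-1}\ge\frac1J-\frac1{d^2}\ge\frac1{2C_0d}.
\]
For $h\in\C$, let $A_h=\sum_V\proj V\otimes(d\,\Phi(V\psi_hV^\dagger)-\I/2)$. Then $0\preceq A_h\preceq\I$, and its expectation in the message of a user who holds $\psi_c$ is
\[
\frac12+\frac{\epsilon d\lambda}2\Tr\Big[\Big(\psi_h-\frac\I d\Big)\Big(\psi_c-\frac\I d\Big)\Big]=\frac12+\frac{\epsilon d\lambda}2\Big((1-\err(h))^2-\frac1d\Big).
\]
This falls short of the value at $h=c$ by at least $\epsilon\err(h)/(4C_0)$. Fact~\ref{fact:select} gives $\E\err(h)\le4C_0\epsilon^{-1}\sqrt{\ln|\C|/(2m)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
We prove the bound with $3\eta$ in place of $\eta$. Put $w=(\eta/(20m^3))^2$ and $\mu=\eta w^2/4$.

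\emph{Heavy points.} Explore the prefixes of $(x,c(x))$ with queries of tolerance $\mu/4$, and extend a prefix when its estimated probability is at least $\mu/2$. At most $4/\mu$ prefixes of each length survive. The resulting list has correct labels and contains every $x$ with $\D(x)\ge\mu$. The final hypothesis will use these labels.

Estimate the probability of the unlisted inputs to within $\eta$. If the estimate is at most $2\eta$, the list alone gives error at most $3\eta$. Otherwise this probability is at least $\eta$, and we condition on the unlisted inputs. A query to the conditional distribution is a ratio of two queries to $\D$, with tolerance reduced by a factor $\eta/4$. It is enough to learn under the conditional distribution. So we may assume that $\D(x)\le w^2/4$ for all $x$.

\emph{From quantum to classical examples.} Partition the support of $\D$ greedily into cells of probability $w_i\in[w/4,w]$. The partition is used only in the analysis. Independently for each cell, draw $x_i$ from $\D$ conditioned on that cell. Each value then has probability at most $w$. Let $\D'$ give weight $w_i$ to $x_i$. The quantum example of $c$ under $\D'$ is the diffuse block state
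\[
\ket\psi=\sum_i\sqrt{w_i}\ket{x_i,c(x_i)}
\]
of grain $w$.

Run $\Prot$ on $\psi$, and test its hypothesis on the spare copy, measured in the computational basis. Since $\Prot$ learns under $\D'$, the test fails with probability at most $\alpha$. Let $\nu$ be the distribution of $(x,c(x))$ for $x\sim\D$. The diagonal of $\rho=\E\psi$ is $\nu$. By Lemma~\ref{lem:key}(b), $\Prot(\rho)$ has expected error at most $\alpha+m\delta+17m^3\sqrt w$ under $\D$.

Let $\ket{\bar a_i}=\E\ket{a_i}$ and $\ket{\bar a}=\sum_i\ket{\bar a_i}$. These summands are orthogonal, and $\|\bar a_i\|^2\le w_iw$. Hence
\[
\|\rho-\nu\|_1=\Big\|\proj{\bar a}-\sum_i\proj{\bar a_i}\Big\|_1\le2w .
\]
Replacing $\rho$ by $\nu$ for all users adds at most $mw$ to the expected error. So $\Prot(\nu)$ has expected error at most $\alpha+m\delta+\eta$. Lemma~\ref{lem:sq} simulates $\Prot(\nu)$ at a further cost of $m\delta+2\eta$.
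\end{proof}

\subsection{Proof of Lemma~\ref{lem:sq}}
\begin{proof}
The algorithm maintains an explicit distribution $\nu_0$, initially uniform. Let $\sigma_j$ be the workspace before user $j$ when all users hold $\nu_0$, and let $\Ech_j=(\Lambda_j\otimes\mathrm{id})(\cdot\otimes\sigma_j)$. Let $X_j(z)$ be given by Lemma~\ref{lem:factor}(b) for $\tau=\Ech_j(\nu_0)$ and $\tau'=\Ech_j(\proj z)$. The algorithm computes these without queries. Put $D_j=\sum_z(\nu(z)-\nu_0(z))X_j(z)$. Hybrids in which an initial segment of the users holds $\nu_0$ give
\begin{equation}\label{eq:sqhybrid}
\tfrac12\|\Prot(\nu)-\Prot(\nu_0)\|_1\le m\delta+\sum_j\|D_j\|_2 .
\end{equation}

Let $\zeta=\eta/m$ and $\Gamma=\zeta^2/200$. Regard $X_j(z)$ as a real vector of norm at most $2$. For a standard Gaussian vector $g$, let $q(z)$ be $\frac\zeta{100}\langle g,X_j(z)\rangle$, clipped to $[-1,1]$. Suppose that $\|D_j\|_2>\zeta$. Without clipping, the means of $q$ under $\nu$ and $\nu_0$ differ by at least $2\Gamma$ with probability at least $0.31$. Since $(|y|-1)_+\le y^2/4$, clipping changes this difference by at most $2(\zeta/100)^2=0.04\,\Gamma$ in expectation. By Markov's inequality, $|\E_\nu q-\E_{\nu_0}q|\ge\Gamma$ with probability at least $1/4$.

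In each round, the algorithm asks several independent queries of this kind for every $j$, with tolerance $\Gamma/4$. If an answer differs from $\E_{\nu_0}q$ by at least $\Gamma/2$, then $\E_\nu q-\E_{\nu_0}q\ge\Gamma/4$ after a known change of sign. The algorithm multiplies $\nu_0$ by $e^{\Gamma q/4}$, normalizes, and starts a new round. By Hoeffding's lemma, this lowers $\mathrm{KL}(\nu\|\nu_0)$ by at least $\Gamma^2/32$. The divergence starts below $N+1$, so there are at most $32(N+1)/\Gamma^2$ updates.

When a round produces no update, the algorithm outputs a sample of $\Prot(\nu_0)$. Take $O(\log(2mN/\eta))$ queries for each $j$ in each round. By a union bound over the rounds, the algorithm stops with some $\|D_j\|_2>\zeta$ with probability at most $\eta$. Eqn.~(\ref{eq:sqhybrid}) then bounds the total variation distance by $m\delta+2\eta$.
\end{proof}

\end{document}
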